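# Exact conditions for global defection and for sequence-independent convergence in a coevolutionary public goods game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson, Zino, Cao and Ye introduced a model in which the players of a linear Public Goods Game revise their actions and opinions by best response. They proved global convergence to all-defection when the network is undirected and connected, nobody is prejudiced, and every player defects regardless of the opinions around them. We give a necessary and sufficient condition for this convergence. It applies to all directed networks, allows prejudice, and holds for any revision sequence that activates each player infinitely often. It also yields the critical value of the public good multiplier. In the same generality, we determine exactly which initial states converge to a given Nash equilibrium under every revision sequence. Finally, for undirected networks and one revision at a time, we prove the conjectured convergence of all trajectories for all but finitely many values of the multiplier (assuming that no player is fully attached to a prejudice). A four-player example shows that exceptional values do occur.

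## I. Introduction

In a social dilemma, each individual gains by free riding, although everyone would be better off if all contributed. People also discuss what ought to be done, and they prefer to act in line with their views. These two effects can keep cooperation alive, and it is natural to ask exactly when they do.

Aghbolagh et al. [3] modelled the joint evolution of actions and opinions as best-response dynamics for a coordination game. Davidson, Zino, Cao and Ye [1] carried this approach over to social dilemmas by coupling a Public Goods Game (PGG) with the Friedkin–Johnsen model [4]. Their main result [1, Theorem 2] concerns connected undirected networks without prejudice. In the notation of Section II, it gives global convergence to all-defection if

$$\frac{\beta_i\lambda_i}{\beta_i+\lambda_i}\le 2\alpha_i\Big(1-\frac rn\Big)\qquad\text{for every player } i. \tag{1}$$

Under (1), no opinion profile can induce anybody to cooperate, so the network has no effect on the actions.

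The same authors continue the analysis in [2], for undirected networks and one revision at a time. Their condition for global convergence is still (1). When every player violates (1), they find a box of initial opinions attracted to each consensus state [2, Theorem 2], and they note that these boxes are conservative. They also study coexistence of cooperators and defectors under homogeneity assumptions. Both papers report simulations suggesting that every trajectory converges, and leave this open.

This paper makes three contributions.

1. For any network and any prejudices, Theorem 1 gives the exact set of initial states that converge to a given Nash equilibrium under every revision sequence. For rational data, membership can be decided in polynomial time.
2. In the same setting, Theorem 2 replaces (1) by a necessary and sufficient condition and identifies the critical multiplier. Below that multiplier, it bounds the time at which cooperation disappears. The condition can hold when just one player satisfies the inequality in (1).
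3. Theorem 3 settles the convergence conjecture in the setting of [2]. It is true outside a finite set of multipliers, but it fails for four identical players on a complete graph at one such multiplier.

We use several existing ideas. Comparison with extreme trajectories is classical in supermodular games [5]. For finite supermodular games with binary actions, Arditti et al. [6, Proposition 2] show that the greatest reachable equilibrium is found by moving first up and then down. Neary [7, Theorem 3] uses the same construction to obtain equilibrium envelopes. Theorem 1 follows this pattern. The additional difficulty is that the upward stage generally never finishes, the update is discontinuous, and a limit need not be a rest point. For the coordination model started at a consensus with a committed minority, Raineri et al. [8] compute the limit by alternating linear solves with threshold tests, and our growth stage adapts this procedure to arbitrary initial opinions. The condition in Theorem 2 is a form of Morris's cohesion [9].

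Section II recalls the model, Section III states and proves the results, and Section IV concludes.

## II. The Model

### A. Preliminaries

The set of players is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq\mathcal V$, and $\mathbf 1=\mathbf 1_{\mathcal V}$. Inequalities and maxima of vectors are entrywise, and $\|\cdot\|$ is the maximum norm. The network is given by a nonnegative row-stochastic matrix $W$, and is undirected if $W=W^\top$. "Eventually" means for all sufficiently large times.

### B. Actions and Opinions

Player $i$ has a strategy $z_i=(x_i,y_i)$. The action $x_i\in\{0,1\}$ equals $1$ for cooperation, and the opinion $y_i\in[0,1]$ measures support for cooperation. The payoff introduced in [1] is

$$\pi_i=\alpha_i\Big(\frac rn\sum_j x_j-x_i\Big)-\frac{\beta_i}{2}\Big[(1-\gamma_i)\sum_j w_{ij}(y_i-y_j)^2+\gamma_i(y_i-u_i)^2\Big]-\frac{\lambda_i}{2}(x_i-y_i)^2 .$$

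Here $r\in(1,n)$ is the public good multiplier, $u_i\in[0,1]$ is a prejudice, and $\gamma_i\in[0,1]$ is the attachment to it. Throughout, the weights $\alpha_i,\beta_i,\lambda_i$ are positive and sum to one. As in [2], a self-loop is handled by treating the player's current opinion as that of another player.

Put $a_{ij}=(1-\gamma_i)w_{ij}$ and $b_i=\gamma_iu_i$. The *signal* of player $i$ is $m_i(y)=b_i+(Ay)_i$. Define also

$$\phi_i=\frac{\beta_i}{\beta_i+\lambda_i},\qquad \kappa_i=\frac{\alpha_i(\beta_i+\lambda_i)}{\beta_i\lambda_i},\qquad \theta_i=\frac12+\kappa_i\Big(1-\frac rn\Big), \tag{2}$$

and let $\Phi=\operatorname{diag}(\phi_i)$ and $\bar\phi=\max_i\phi_i<1$. Condition (1) says that $\theta_i\ge1$ for all $i$. Since $\kappa_i=\alpha_i/[(1-\alpha_i)\phi_i(1-\phi_i)]$, any $\phi_i\in(0,1)$ and $\theta_i>1/2$ arise from suitable weights.

We say that $i$ *listens to* $j$, and write $i\to j$, if $a_{ij}>0$. Walks follow these arrows. For $M\subseteq\mathcal V$, let $\omega(M)$ be the set of starting points of infinite walks contained in $M$. Each member of $\omega(M)$ listens to a member of $\omega(M)$. Each $j\in M\setminus\omega(M)$ has a finite *depth*, the length of the longest walk from $j$ inside $M$. Such a player listens only to players outside $M$ and to players of smaller depth.

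### C. Coevolutionary Model

Let $f_i(z_i)=\frac12y_i^2+\frac{\lambda_i}{2\beta_i}(x_i-y_i)^2+\frac{\alpha_i}{\beta_i}(1-\frac rn)x_i$. If the signal of player $i$ is $m$, then, up to terms independent of $z_i$, the quantity $\pi_i/\beta_i$ equals

$$my_i-f_i(z_i)=\frac{\phi_i}{2}m^2+(1-\phi_i)(m-\theta_i)x_i-\frac{\big(y_i-\phi_im-(1-\phi_i)x_i\big)^2}{2\phi_i}. \tag{3}$$

At time $t$, the players in a set $\mathcal R(t)$ are active. They choose a best response, and defect when indifferent. By (3), this gives the dynamics of [1]:

$$x_i(t+1)=\begin{cases}1,& m_i(y(t))>\theta_i,\\ 0,&\text{otherwise,}\end{cases}\qquad y_i(t+1)=\phi_im_i(y(t))+(1-\phi_i)x_i(t+1). \tag{4}$$

Inactive players keep their strategies. Both expressions in (4) are nondecreasing in $y(t)$. The following assumption is always in force.

**Assumption 1.** Every player is active infinitely often.

A *round* is a time interval in which everybody is active at least once. A revision sequence has *window* $T$ if every $T$ consecutive steps form a round, as required in [1]. It is *asynchronous* if $|\mathcal R(t)|=1$ for all $t$.

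We need a standard estimate for asynchronous contractions [10], whose proof is recalled in the Appendix.

**Proposition 1.** *Let $Q$ be a nonnegative matrix with row sums at most $\bar\phi$. For $t\ge t_0$, suppose that $d_i(t+1)\le(Qd(t))_i$ if $i$ is active, and $d_i(t+1)=d_i(t)$ otherwise. If $d(t_0)\le c\mathbf 1$ with $c\ge0$, then $d(t)\le c\bar\phi^k\mathbf 1$ whenever $[t_0,t)$ contains $k$ disjoint rounds.*

## III. Main Results

### A. Classification of Equilibria

For $S\subseteq\mathcal V$, the map $H_S(y)=\Phi m(y)+(I-\Phi)\mathbf 1_S$ is a monotone contraction of $[0,1]^n$. Its fixed point is

$$y^S=(I-\Phi A)^{-1}\big(\Phi b+(I-\Phi)\mathbf 1_S\big). \tag{5}$$

Write $m^S=m(y^S)$ and $z^S=(\mathbf 1_S,y^S)$. These vectors are nondecreasing in $S$ and independent of $r$. Without prejudice, $z^\emptyset=(\mathbf 0,\mathbf 0)$ and $z^{\mathcal V}=(\mathbf 1,\mathbf 1)$ are the two consensus states.

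**Proposition 2.**

*(i) The Nash equilibria are the states $z^S$ with $m_i^S\ge\theta_i$ on $S$ and $m_i^S\le\theta_i$ off $S$. The rest points of (4) are those for which the inequalities on $S$ are strict.*

*(ii) If only members of $S$ choose cooperation from time $t_0$ on, then $y(t)\le y^S+\bar\phi^k\mathbf 1$ after $k$ further rounds. If every active member of $S$ chooses cooperation from $t_0$ on, then $y(t)\ge y^S-\bar\phi^k\mathbf 1$ after $k$ further rounds.*

*(iii) If $x(t)=\mathbf 1_S$ eventually, then $z(t)\to z^S$, and $z^S$ is a Nash equilibrium.*

*Proof.* By (3), the opinions accompanying $x=\mathbf 1_S$ are optimal exactly when $y=H_S(y)$. Part (i) then follows from (3) and (4). For (ii), apply Proposition 1 to $\pm(y-y^S)$ with $Q=\Phi A$. For (iii), combine the two bounds in (ii) and pass to the limit in the inequalities that determine the actions. ∎

### B. Regions of Attraction

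In this subsection it is convenient to allow arbitrary real thresholds, and a set $E$ of players who cooperate when indifferent. An active player then cooperates exactly when it belongs to

$$K_E(y)=\{i:m_i(y)>\theta_i\}\cup\{i\in E:m_i(y)=\theta_i\}.$$

The model (4) has $E=\emptyset$. The larger class is closed under exchanging the two actions: the pair $(\mathbf 1-x,\mathbf 1-y)$ follows the *mirrored* model, which has prejudices $1-u_i$, thresholds $1-\theta_i$ and tie set $\mathcal V\setminus E$.

Given the initial opinions $y^0=y(0)$, we construct a set $S^+$ in two stages.

*Growth.* For $C\subseteq\mathcal V$, let $v^C$ be the fixed point of the monotone contraction $v\mapsto\max\{y^0,H_C(v)\}$. Let $J_C=\omega(\{j:v^C_j>y^0_j\})$, and let $E_C$ consist of the members of $E$ who listen to nobody in $J_C$. Starting from $C=\emptyset$, repeat

$$C\leftarrow C\cup K_{E_C}(v^C) \tag{6}$$

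until nothing changes. From now on $C$ denotes the final set, $v=v^C$ and $J=J_C$. Let $Z$ be the set of players from which no walk leads to $J$. Then $Z\cap J=\emptyset$, and members of $Z$ listen only to members of $Z$.

*Pruning.* For $S\subseteq C$, let $L_S=\omega(\{j:v_j>y^S_j\})$. Starting from $S=C$, repeat

$$S\leftarrow S\cap K_{L_S\cup(E\cap Z)}(y^S) \tag{7}$$

until nothing changes. The final set is $S^+$.

Let $S^-$ be the complement of the set produced by these two stages for the mirrored model with initial opinions $\mathbf 1-y^0$. The sets $J_C$, $Z$ and $L_S$ serve only to resolve exact ties.

**Theorem 1.** *For every network, all prejudices and every initial state, the following hold.*

*(i) Under every revision sequence, $\mathbf 1_{S^-}\le x(t)\le\mathbf 1_{S^+}$ eventually, and*
$$y^{S^-}\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le y^{S^+}.$$

*(ii) Each of $z^{S^-}$ and $z^{S^+}$ is the limit of $z(t)$ under some asynchronous, eventually periodic revision sequence. In particular, both are Nash equilibria.*

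*(iii) The trajectory converges to $z^S$ under every revision sequence if and only if $S^-=S^+=S$. The criterion is the same if only asynchronous sequences with a finite window are considered.*

*(iv) For rational data, $S^-$ and $S^+$ can be computed in polynomial time.*

*Proof.* By mirroring, it suffices to prove (i), (ii) and (iv) for $S^+$.

We begin with an observation. For $S\subseteq C$ we have $H_S(v)\le H_C(v)\le v$, so $e=v-y^S$ satisfies $\Phi Ae\le e$. Iterating gives $e\ge0$. Moreover, $i\to j$ and $e_j>0$ imply $e_i>0$. Hence

$$\text{no player outside } L_S \text{ listens to a member of } L_S. \tag{8}$$

*Step 1: $v$ bounds every trajectory.* We claim that, at all times,

$$y(t)\le v,\qquad y_j(t)<v_j\quad\text{for } j\in J, \tag{9}$$

and that only members of $C$ ever choose cooperation.

The inequalities hold at $t=0$. Suppose that they hold at $t$ and that an active player $i$ cooperates. Then $m_i(v)\ge m_i(y(t))\ge\theta_i$. If $m_i(v)=\theta_i$, both inequalities are equalities, so $i\in E$ and $i$ listens to nobody in $J$. In either case $i\in K_{E_C}(v)\subseteq C$. Every active $j$ therefore satisfies

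$$y_j(t+1)\le H_C(y(t))_j\le H_C(v)_j\le v_j .$$

The middle inequality is strict for $j\in J$, since $j$ listens to a member of $J$. This proves the claim.

*Step 2: pruned players eventually defect.* Suppose that eventually only members of $S\subseteq C$ choose cooperation, and that (7) removes $i$ from $S$. If $m_i^S<\theta_i$, then $i$ eventually defects by Proposition 2(ii).

Otherwise $m_i^S=\theta_i$, $i\notin L_S$ and $i\notin E\cap Z$. Put $d(t)=y(t)-y^S$, so that $d(t)\le e$. For large $t$, every active $j$ satisfies

$$d_j(t+1)\le\phi_j(Ad(t))_j. \tag{10}$$

Eventually $d_j(t)\le0$ for all $j\notin L_S$. This is immediate if $e_j=0$. For the other players it follows from (10), by induction on their depth in $\{j:e_j>0\}$. By (8), $m_i(y(t))\le\theta_i$ eventually, which settles the case $i\notin E$.

If $i\in E$, then $i\notin Z$, so some infinite walk from $i$ eventually stays in $J$. By (8), this walk avoids $L_S$. It must therefore visit $\{j:e_j=0\}$ infinitely often. We obtain a walk $i\to j_1\to\dots\to j_k$ outside $L_S$, with $k\ge1$, $j_k\in J$ and $e_{j_k}=0$. By (9), $d_{j_k}(t)<0$ at all times. Applying (10) backwards along the walk shows that $d_{j_1}(t)<0$ eventually. Hence $m_i(y(t))<\theta_i$ eventually.

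Starting from $S=C$ and repeating this argument, we find that $x(t)\le\mathbf 1_{S^+}$ eventually. Proposition 2(ii) gives the bound on the opinions, and (i) follows.

*Step 3: $v$ can be approached.* Make repeated passes through $1,\dots,n$, activating a player only if this raises its opinion. Let $p^k$ be the opinion vector after $k$ passes. The sequence $p^k$ is nondecreasing, and monotonicity of the update gives

$$p^{k+1}\ge\max\{y^0,H_{K_E(p^k)}(p^k)\}.$$

Suppose that a set $D$ satisfies $D\subseteq K_E(p^k)$ for all large $k$. Then $p^{k+1}\ge\max\{y^0,H_D(p^k)\}$ for large $k$, and consequently

$$\lim_k p^k\ge v^D,\qquad p^k_j\ge v^D_j\quad\text{for } j\notin J_D\text{ and large } k. \tag{11}$$

The first inequality follows by comparison with the iterates of the contraction defining $v^D$. The second is immediate if $v^D_j=y^0_j$. Otherwise $v^D_j=H_D(v^D)_j$, and it follows by induction on the depth in $\{j:v^D_j>y^0_j\}$.

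Now (11) implies that $K_{E_D}(v^D)\subseteq K_E(p^k)$ for large $k$. By induction along (6), starting from $D=\emptyset$, (11) holds for $D=C$. Thus, for every $\eta>0$, finitely many single activations lead to a state with $y\ge v-\eta\mathbf 1$ and $y_j\ge v_j$ on $Z$.

*Step 4: $S^+$ can be kept cooperating.* Write $S=S^+$, $L=L_S$, $e=v-y^S$ and $d=y-y^S$. Members of $L$ will hold a shrinking surplus over $y^S$, while other players may have a deficit. We activate the latter often enough that the deficit shrinks at least as fast as the surplus.

Let $a\in(0,1]$ be a lower bound on the positive entries of $A$. Put $c=\frac a2\min_i\phi_i$, and choose $N$ with $\bar\phi^N\le c$. Choose $\sigma>0$ smaller than every positive difference $m_i^S-\theta_i$, and such that $e_j\ge2\sigma$ on $L$. Step 3 with $\eta=a\sigma/2$ gives a state satisfying

$$d\ge-\tfrac{a\sigma}{2}\mathbf 1,\qquad d_j\ge0\ \text{ on } Z,\qquad d_j\ge\sigma\ \text{ on } L. \tag{12}$$

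At such a state, $(Ad)_i\ge-\sigma$ for all $i$, $(Ad)_i\ge0$ on $Z$, and $(Ad)_i\ge a\sigma/2$ on $L$. Since (7) leaves $S$ unchanged, each member of $S$ cooperates if activated. For members outside $L$, this uses only the first two conditions in (12).

Activate an arbitrary player $i$. The new value of $d_i$ is at least $\phi_i(Ad)_i$. The first two conditions in (12) are therefore preserved, and $d_j\ge c\sigma$ on $L$.

Next make $N$ passes through $\mathcal V\setminus L$, activating each of its players in turn. Throughout these passes, members of $S$ choose cooperation and the first two conditions persist. By (8), Proposition 1 applies to $-d$ on $\mathcal V\setminus L$, and gives $d_j\ge-ca\sigma/2$ there. So (12) now holds with $c\sigma$ in place of $\sigma$.

Repeat this block with $i=1,\dots,n,1,\dots$. The resulting sequence is asynchronous and eventually periodic, and it has a finite window. Members of $S$ cooperate at every activation in its periodic part, and by (i) all other players eventually defect. Proposition 2(iii) gives (ii). Part (iii) follows from (i) and (ii).

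*Step 5: computation.* Every $p$ with $p\ge y^0$ and $p\ge H_D(p)$ satisfies $p\ge v^D$, by monotone iteration. Hence $v^D$ is the unique minimiser of $\mathbf 1^\top p$ under these linear constraints. The construction requires at most $n+1$ such linear programs, at most $n+1$ evaluations of (5), and graph searches. This proves (iv). ∎

In particular, all-defection is reached under every revision sequence exactly when $S^+=\emptyset$, and all-cooperation exactly when $S^-=\mathcal V$. The regions found in [2, Theorem 2] are the boxes $[0,\min_i\theta_i]^n$ and $(\max_i\theta_i,1]^n$. The exact regions can be much larger.

**Example 1.** Let $w_{ij}=1/n$ and $\gamma_i=0$, with common values $\phi$ and $\theta<1$. Then $v^\emptyset_j=\max\{y^0_j,\phi s\}$, where $s$ is the unique zero of the strictly decreasing function $s\mapsto\frac1n\sum_j\max\{y^0_j,\phi s\}-s$. We have $S^+=\emptyset$ if $s\le\theta$, and $S^+=\mathcal V$ otherwise. The exact region for all-defection is thus

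$$\frac1n\sum_j\max\{y^0_j,\phi\theta\}\le\theta .$$

The mirrored calculation gives the exact region for all-cooperation:

$$\frac1n\sum_j\min\{y^0_j,\,1-\phi+\phi\theta\}\ge\theta\qquad\text{and}\qquad\frac1n\sum_jy^0_j>\theta .$$

Take $\phi=1/2$ and $\theta=2/3$. Since $\int_0^1\max\{s,1/3\}\,ds=5/9<2/3$, the law of large numbers shows that the volume of the all-defection region tends to $1$ as $n\to\infty$. The corresponding box has volume $(2/3)^n$.

### C. Global Convergence

We return to $E=\emptyset$. Let $B=\{i:m_i(\mathbf 1)>\theta_i\}$ be the set of players who cooperate in response to some opinion profile. Without prejudice, these are the players who violate the inequality in (1).

**Definition 1.** A set $S\subseteq B$ is *self-sustaining* if every $i\in S$ satisfies either $m^S_i>\theta_i$, or both $m^S_i=\theta_i$ and $i\in\omega(\{j:y^S_j<1\})$.

Define also

$$\chi=\max_{\emptyset\ne S\subseteq\mathcal V}\ \min_{i\in S}\frac{m_i^S-1/2}{\kappa_i},\qquad r^*=n(1-\chi). \tag{13}$$

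**Theorem 2.** *For every network and all prejudices, the following are equivalent.*

*(a) $z(t)\to z^\emptyset$ for every initial state and every revision sequence.*

*(b) $z(t)\to z^\emptyset$ for $y(0)=\mathbf 1$ and at least one revision sequence.*

*(c) No nonempty set is self-sustaining.*

*If $A$ is irreducible, they are also equivalent to:*

*(d) Every nonempty $S\subseteq B$ has a member $i$ with $m_i^S<\theta_i$.*

*On every network, (a)–(d) hold if $r<r^*$ and fail if $r>r^*$. The value $r^*$ can be computed in $O(n^3)$ arithmetic operations.*

*Finally, suppose that (d) holds. Choose $\rho>0$ such that every nonempty $S\subseteq B$ has a member with $m^S_i\le\theta_i-\rho$, and an integer $k\ge0$ with $\bar\phi^k\le\rho$. For every initial state and every revision sequence with window $T$,*

$$x(t)=\mathbf 0\quad\text{for } t\ge(k|B|+1)T,\qquad \|y(t)-y^\emptyset\|\le\bar\phi^{\lfloor t/T\rfloor-k|B|}\quad\text{for } t\ge0. \tag{14}$$

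*Proof.* Clearly (a) implies (b).

Suppose that $S\neq\emptyset$ is self-sustaining, and take $y(0)=\mathbf 1$ and any revision sequence. Put $L=\omega(\{j:y^S_j<1\})$ and $d=y-y^S$. Initially $d\ge0$, with strict inequality on $L$. As long as this holds, $Ad\ge0$, again strictly on $L$, so active members of $S$ cooperate. Every active player then satisfies $d_i(t+1)\ge\phi_i(Ad(t))_i$, which preserves both inequalities. Members of $S$ thus cooperate at every activation. Hence (b) implies (c).

Assume (c). For $y^0=\mathbf 1$, the growth stage gives $v=\mathbf 1$ and $C=B$. The pruning stage ends at a self-sustaining set, so $S^+=\emptyset$. By Theorem 1, trajectories from $\mathbf 1$ eventually have $x(t)=\mathbf 0$. By monotonicity of (4), the same holds from any initial state. Proposition 2(iii) gives (a).

Condition (d) always implies (c). Conversely, let $A$ be irreducible, and let $\emptyset\ne S\subseteq B$ satisfy $m_i^S\ge\theta_i$ on $S$. If all these inequalities are strict, $S$ is self-sustaining. Otherwise $m_i^S=\theta_i<m_i(\mathbf 1)$ for some $i$, so $e=\mathbf 1-y^S$ is nonzero. Since $0\le\Phi Ae\le e$, irreducibility makes every entry of $e$ positive. Then $\omega(\{j:y_j^S<1\})=\mathcal V$, and $S$ is again self-sustaining.

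By (2), $m_i^S-\theta_i$ has the sign of $(m_i^S-1/2)/\kappa_i-(1-r/n)$. Thus $r<r^*$ implies (d). If $r>r^*$, a maximiser $S$ in (13) has $m_i(\mathbf 1)\ge m_i^S>\theta_i$ for all $i\in S$, so (c) and (d) fail.

To compute $\chi$, we use the smallest-last ordering of Matula and Beck [11]. Let $S_1=\mathcal V$. Obtain $S_{l+1}$ from $S_l$ by deleting a player $i_l$ that minimises $(m_i^{S_l}-1/2)/\kappa_i$, and call this minimum $\chi_l$. Clearly $\chi\ge\max_l\chi_l$. Given any nonempty $S$, let $i_l$ be its first deleted member. Then $S\subseteq S_l$ and $m^S_{i_l}\le m^{S_l}_{i_l}$, so the minimum for $S$ in (13) is at most $\chi_l$. Hence $\chi=\max_l\chi_l$. Once $m^{\mathcal V}$ and $A(I-\Phi A)^{-1}(I-\Phi)$ have been computed, each deletion costs $O(n)$ operations.

For (14), suppose that from some time on only members of a nonempty $S\subseteq B$ choose cooperation. At time $0$ this holds for $S=B$, unless $B$ is empty. By Proposition 2(ii), after $kT$ further steps we have $m(y(t))\le m^S+\rho\mathbf 1$ forever. At least one member of $S$ then never chooses cooperation again. So nobody chooses cooperation from time $k|B|T$ on. One more round gives $x=\mathbf 0$, and Proposition 2(ii) with $S=\emptyset$ gives the bound on $y$. ∎

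Theorem 2 of [1] is the case where $B=\emptyset$, $\gamma_i=0$ for all $i$, and $W$ is symmetric and irreducible. There, (14) recovers $x(t)=\mathbf 0$ for $t\ge T$ and adds a geometric rate. For $\bar\phi=1/2$, the Appendix shows that the order $|B|\log(1/\rho)$ of the number of rounds cannot be improved in general.

**Example 2.** Let $w_{ij}=1/n$ and $\gamma_i=0$, with a common $\phi$ and thresholds $\theta_1\le\dots\le\theta_n$. Then $m_i^S=|S|/n$. By (d), all-defection is globally attractive if and only if

$$\theta_n\ge1\qquad\text{and}\qquad\theta_k>k/n\quad\text{for all } k<n .$$

Only one player needs to satisfy the inequality in (1). The first $\lfloor n/2\rfloor$ players may violate it by an arbitrarily large factor.

For $n=3$ and thresholds $(2/3,2/3,1)$, Proposition 2 shows that $(\mathbf 0,\mathbf 0)$ is the only rest point. Nevertheless, players 1 and 2 cooperate at every activation when $y(0)=\mathbf 1$. Uniqueness of the rest point therefore does not imply global convergence.

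### D. Convergence on Undirected Networks

When $S^-\ne S^+$, Theorem 1 does not say that each trajectory has a limit. We now turn to this question, raised in [1] and [2]. Call $A$ *reversible* if $\nu_ia_{ij}=\nu_ja_{ji}$ for some positive numbers $\nu_i$. This holds if $W$ is symmetric and all $\gamma_i<1$, with $\nu_i=1/(1-\gamma_i)$.

**Theorem 3.**

*(i) Let $A$ be reversible, and fix all parameters except $r$. There is a finite set $\mathcal X$ such that, for $r\notin\mathcal X$, the trajectory converges to a rest point for every initial state and every asynchronous revision sequence.*

*(ii) Let $n=4$, $w_{ij}=1/3$ for $i\ne j$, $\gamma_i=0$, $\alpha_i=\beta_i=\lambda_i=1/3$ and $r=11/3$. For a suitable initial state and a periodic asynchronous revision sequence, three players change their actions infinitely often.*

As in [1] and [3], the proof starts from a potential function. This alone is not enough, because the gain from a change of action can be arbitrarily small.

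*Proof.* (i) Consider times at which everybody has already been active. Let $\mu_i(t)$ be the signal that player $i$ saw at its latest activation before $t$. Then

$$y(t)=\Phi\mu(t)+(I-\Phi)x(t),\qquad x_i(t)=1\iff\mu_i(t)>\theta_i. \tag{15}$$

Define the bounded function

$$P(z)=\sum_i\nu_i\big(b_iy_i-f_i(z_i)\big)+\frac12\sum_{i,j}\nu_ia_{ij}y_iy_j .$$

Suppose that player $i$ revises with signal $m=\mu_i(t+1)$, and let $\Delta$ denote the change over this step. By reversibility, (3) and (15),

$$\begin{aligned}\frac{\Delta P}{\nu_i}&=m\,\Delta y_i-\Delta f_i+\frac{a_{ii}}2(\Delta y_i)^2\\&=(1-\phi_i)(m-\theta_i)\Delta x_i+\frac{\phi_i}2(\Delta\mu_i)^2+\frac{a_{ii}}2(\Delta y_i)^2 .\end{aligned}$$

The three terms in the last line are nonnegative. Therefore $\|\mu(t+1)-\mu(t)\|\to0$.

By (15), the player $i$ active at time $t$ satisfies

$$\mu_i(t+1)=(A\Phi\mu(t))_i+g_i(t),\qquad g_i(t)=b_i+\big(A(I-\Phi)x(t)\big)_i. \tag{16}$$

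The input $g_i(t)$ lies in the finite set $G_i=\{b_i+(A(I-\Phi)x)_i:x\in\{0,1\}^n\}$. We show that each player eventually receives the same input at all its activations.

Put $c_0=0$ and $c_k=(1+c_{k-1})/(1-\bar\phi)$. Choose $\varepsilon>0$ so that distinct elements of each $G_i$ differ by more than $(1+4c_n)\varepsilon$. Choose $t_0$ such that $\|\mu(t+1)-\mu(t)\|\le\varepsilon$ for $t\ge t_0$. Let $t_i$ be the first activation of $i$ at or after $t_0$, and let $k(t)$ count the distinct players active in $[t_0,t)$. We prove by induction that, for $t\ge t_0$,

$$\|\mu(t)-\mu(t_0)\|\le c_{k(t)}\varepsilon. \tag{17}$$

This is clear at $t_0$. Assume it up to time $t$, and let $i$ be active at $t$. By (16),

$$\mu_i(t+1)-\mu_i(t_i+1)=\big(A\Phi(\mu(t)-\mu(t_i))\big)_i+g_i(t)-g_i(t_i). \tag{18}$$

If $t>t_i$, the left side has absolute value at most $(1+2c_n)\varepsilon$, and the first term on the right at most $2c_n\varepsilon$. The choice of $\varepsilon$ forces $g_i(t)=g_i(t_i)$, which is also true if $t=t_i$.

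Now let $k=k(t+1)$. We have $k(t)\le k$, $k(t_i)\le k-1$ and $\mu_i(t_i)=\mu_i(t_0)$. Hence (18) gives

$$|\mu_i(t+1)-\mu_i(t_0)|\le(1+\bar\phi c_k+c_{k-1})\varepsilon=c_k\varepsilon .$$

The other entries of $\mu$ are unchanged, so (17) holds at $t+1$.

The induction has also shown that, from $t_0$ on, the input in (16) is the constant $g_i=g_i(t_i)$. Put $\mu^*=(I-A\Phi)^{-1}g$. Proposition 1, applied to $\pm(\mu-\mu^*)$ with $Q=A\Phi$, shows that $\mu(t)\to\mu^*$.

As $g$ ranges over $G_1\times\dots\times G_n$, there are finitely many vectors $\mu^*$, and they do not depend on $r$. Let $\mathcal X$ be the set of $r$ for which $\theta_i=\mu_i^*$ for some $i$ and some such vector. It is finite because each $\theta_i$ is strictly decreasing in $r$. For $r\notin\mathcal X$, (15) shows that $x(t)$ eventually equals some $\mathbf 1_S$. By Proposition 2, $z(t)$ converges to the Nash equilibrium $z^S$. This is a rest point, since $m_i^S=\mu_i^*\ne\theta_i$ for all $i$.

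(ii) Here $\phi_i=1/2$ and $\theta_i=2/3$. Let $0<\varepsilon\le1/36$, let $y_1$ be arbitrary, and take

$$y_2=\tfrac13-12\varepsilon,\qquad y_3=\tfrac56+2\varepsilon,\qquad y_4=\tfrac56+\varepsilon. \tag{19}$$

Activate players 1, 2 and 4, in this order. With $\varepsilon'=\varepsilon/8$, the updates are as follows.

| Active player | Signal | New action | New opinion |
|---|---|---|---|
| 1 | $\frac23-3\varepsilon$ | 0 | $\frac13-12\varepsilon'$ |
| 2 | $\frac23+\frac\varepsilon2$ | 1 | $\frac56+2\varepsilon'$ |
| 4 | $\frac23+\frac\varepsilon4$ | 1 | $\frac56+\varepsilon'$ |

The new state has the form (19), with $\varepsilon'$ in place of $\varepsilon$ and players $(3,1,2)$ in the roles of $(1,2,3)$. Repeating the sequence $1,2,4,3,1,4,2,3,4$ therefore makes each of the players 1, 2 and 3 defect once and cooperate once in every period. ∎

**Remark 1.** The example in (ii) satisfies the standing assumptions of both [1] and [2]. No active player is ever indifferent, so it does not depend on how ties are broken.

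**Remark 2.** Neither hypothesis in (i) can simply be dropped. If $\gamma_i=0$ and $\theta_i<1$, a player who listens to a single neighbour copies an opinion of $0$ or $1$ exactly. Two players who listen to each other and revise simultaneously can thus swap opinions forever. Likewise, on the directed cycle $1\to3\to2\to1$, the opinions $(1,0,0)$ cycle under the repeated asynchronous sequence $2,1,3$.

## IV. Conclusion

In the model of [1], all-defection is globally attractive exactly when no nonempty group of players is self-sustaining. This gives a critical multiplier on every network. We also determined the exact regions from which a Nash equilibrium is approached under every revision sequence. For reversible networks and asynchronous revisions, all trajectories converge except at finitely many multipliers, and such exceptions occur.

Theorem 1 does not describe the region of attraction for one prescribed revision sequence, which may be larger. It also remains to determine which multipliers in $\mathcal X$ actually permit oscillation, and to treat nonlinear public goods, for which the update need not be monotone.

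## Appendix

*Proof of Proposition 1.* Suppose that $d(t)\le c\mathbf 1$. An active entry becomes at most $\bar\phi c\le c$, so the bound persists. Each entry is therefore at most $\bar\phi c$ from its next activation on. After one round, $d\le\bar\phi c\mathbf 1$, and the claim follows by induction on $k$. ∎

*Sharpness of (14).* Let $\gamma_i=0$ and $\phi_i=1/2$ for all $i$, and let $w_{11}=1$ and $\theta_1=1$. For $i\ge2$, let $w_{ii}=3/4$, $w_{i,i-1}=1/4$ and $\theta_i=3/5+\rho$, where $0<\rho\le1/100$. Then $B=\{2,\dots,n\}$. The least member $i$ of any nonempty $S\subseteq B$ has $y_{i-1}^S=0$, $y_i^S=4/5$ and $m_i^S=\theta_i-\rho$. So (14) applies with this $\rho$.

Start from $(\mathbf 1,\mathbf 1)$, activate everybody at each step, and let $\tau_i$ be the first time at which $x_i=0$. Fix $i\ge2$. For $t<\tau_{i-1}$ we have $y_{i-1}(t)\ge4/5$. If also $y_i(t)\ge24/25$, then $m_i(y(t))\ge23/25>\theta_i$ and $y_i(t+1)\ge24/25$. Hence $\tau_i>\tau_{i-1}$ and $y_i(\tau_{i-1})\ge24/25$.

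While $i$ keeps choosing cooperation, $y_i(t+1)-\frac45\ge\frac38\big(y_i(t)-\frac45\big)$. It follows that

$$m_i(y(\tau_{i-1}+s))\ge\frac35+\frac3{25}\Big(\frac38\Big)^s\qquad\text{for } 0\le s<\tau_i-\tau_{i-1}.$$

The signal at time $\tau_i-1$ is at most $3/5+\rho$, so $\tau_i-\tau_{i-1}>\log_{8/3}\frac{3}{25\rho}$. Summing over $i$ gives $\tau_n>|B|\log_{8/3}\frac3{25\rho}$. This is within an absolute constant factor of the bound $|B|\lceil\log_2(1/\rho)\rceil+1$ from (14). ∎
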